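\documentclass[10pt,final,conference,leqno]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{Measuring the failure of the identity axiom:\\
A sharp exponent for non-negative partial information decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identity axiom requires that the information which two random variables $Y$, $Z$ share about the pair $(Y,Z)$ equal their mutual information. Rauh \emph{et al.}~\cite{RBOJ} proved that a non-negative decomposition on the partial information lattice must violate this axiom at some distribution. We determine how often it must do so. Suppose that a measure of shared information depends only on the joint distribution of its arguments, up to relabeling, satisfies the Williams--Beer axioms and is locally positive for three sources. If $Y$ and $Z$ take $a$ and $b$ values, $2\le a\le b$, then the axiom holds on at most a fraction $a^{-(1-o(1))ab}$ of the probability simplex as $b\to\infty$. The same bound holds among the rearrangements of any strictly positive distribution. The exponent is optimal: we construct a decomposition, non-negative for any number of sources, that reaches the fraction~$a^{-ab}$. For $a\to\infty$ and distributions not too far from uniform, the exponent for rearrangements persists when an error of $o(\log a)$ is allowed.
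\end{abstract}

\section{Introduction}

Let two observers see the finite random variables $Y$ and $Z$, respectively, and suppose that both want to learn a third variable~$X$. Part of what they learn may be the same. The simplest case is $X=(Y,Z)$, where each observer sees one component of the target. It is natural to expect that their knowledge then overlaps exactly to the extent that the two components depend on each other. For a measure $I_\cap$ of shared information this means
\begin{equation}\label{eq:id}
 I_\cap((Y,Z):Y;Z)=MI(Y:Z),
\end{equation}
where $MI$ is the mutual information. This is the \emph{identity axiom} of Harder, Salge and Polani~\cite{HSP}. Their bivariate measure satisfies it, and so does the one of Bertschinger \emph{et al.}~\cite{BROJA}.

With more observers there is a difficulty. Williams and Beer~\cite{WB} use $I_\cap$ to split the mutual information into parts indexed by a lattice, and $I_\cap$ is called \emph{locally positive} if these parts are non-negative. Rauh, Bertschinger, Olbrich and Jost~\cite[Theorem~2]{RBOJ} showed that the Williams--Beer axioms, local positivity and~\eqref{eq:id} are incompatible. Matthias \emph{et al.}~\cite{MMWG} pointed out that the argument needs invariance under relabeling, dispensed with the monotonicity inequality, and showed that it suffices to assume~\eqref{eq:id} for independent $Y$ and~$Z$ (the \emph{independent identity property} of~\cite{Ince}). Related obstructions appear in~\cite{Rauh,Kolchinsky,LCR}; see~\cite{Liardi} for a survey.

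The proofs in~\cite{RBOJ,MMWG} use two uniform bits and their XOR. They locate a failure of~\eqref{eq:id} at one highly symmetric distribution, and they leave open whether the axiom can be kept at almost all others. Little seems to be known about this. Rauh~\cite{Rauh} notes that the negative term of the XOR example survives small perturbations if the decomposition is continuous. Van Santen \emph{et al.}~\cite{VRM} find numerically that one particular bivariate measure often has no non-negative multivariate extension.

Here we answer the question without any regularity assumption. We call $I_\cap$ \emph{admissible} if it depends only on the joint distribution of its arguments, up to relabeling, satisfies the Williams--Beer axioms, and is locally positive for three sources. These assumptions, which are those used in~\cite{RBOJ}, are spelled out in Section~\ref{sec:lattice}. Throughout, $2\le a\le b$ and $N=ab$. A \emph{table} is a strictly positive distribution of $(Y,Z)$ on $[a]\times[b]$, where $[k]=\{1,\dots,k\}$. Its \emph{rearrangements} are the $N!$ tables, counted with multiplicity, that arise by permuting its entries. \emph{Volume} refers to the uniform probability measure on the set of $a\times b$ tables.

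Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:corners}. For every admissible $I_\cap$ and every table, the fraction of rearrangements that satisfy~\eqref{eq:id} is at most $(C/a)^{ab}$, with an absolute constant~$C$, and at most
\begin{equation*}
 a^{-(1-o(1))ab}\qquad(b\to\infty,\text{ uniformly in }a).
\end{equation*}
The same bounds follow for the volume. Thus the contradiction of~\cite{RBOJ} arises as soon as~\eqref{eq:id} is imposed on \emph{any} set of tables of volume greater than $(C/a)^{ab}$. The proof replaces the XOR example by an obstruction that involves only three outcomes and is present for all positive probabilities. This leads to a counting problem, which is treated in Section~\ref{sec:count}.

In Section~\ref{sec:construction} we construct an admissible $I_\cap$ that satisfies~\eqref{eq:id} on a set of volume at least~$a^{-ab}$. For $a=b=2$ it attains the exact optimum, which is~$2/3$. It also satisfies~\eqref{eq:id} at almost every product table, so the independent identity property, in contrast, can be kept almost everywhere. In Section~\ref{sec:approx} we allow an error in~\eqref{eq:id}. For large~$a$ and tables not too far from uniform, an error of $o(\log a)$ does not change the exponent, and the error at a typical table is of order~$\log a$. Section~\ref{sec:conclusions} discusses what remains open.

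\section{The partial information lattice and the defect}
\label{sec:lattice}

In this section we state our assumptions and derive three inequalities from them. All logarithms are natural.

Let $X$ be a target, let $Y_1,\dots,Y_n$ be sources, and let $A_1,\dots,A_k$ be non-empty sets of sources, each read as one random variable. We assume that $I_\cap(X:A_1;\dots;A_k)$ is determined by the joint distribution of $X,A_1,\dots,A_k$, and that it does not change when one of these variables is replaced by an equivalent one. Two variables are \emph{equivalent} if each is a function of the other. The axioms of~\cite{WB} are:
\begin{itemize}
\item The order of $A_1,\dots,A_k$ is irrelevant.
\item For $k=1$ the value is $MI(X:A_1)$.
\item Appending a set $A_{k+1}$ does not increase the value, and leaves it unchanged if $A_{k+1}$ contains some $A_i$, $i\le k$.
\end{itemize}
For antichains $\alpha,\beta$ of sets of sources, write $\beta\preceq\alpha$ if every member of $\alpha$ contains a member of~$\beta$. The equations
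\begin{equation*}
 I_\cap(X:\alpha)=\sum_{\beta\preceq\alpha}I_\partial(X:\beta)
\end{equation*}
determine the numbers $I_\partial(X:\beta)$. Local positivity for $n$ sources means that $I_\partial\ge0$ in every system with $n$ sources. Admissibility requires this only for $n=3$.

For a fixed target $X$ we define the \emph{defect} of two variables $U,V$ by
\begin{multline*}
 \rho(U,V)=H(X)-MI(X:U)-MI(X:V)\\+I_\cap(X:U;V).
\end{multline*}
If $X$ is equivalent to $(Y,Z)$, then $\rho(Y,Z)$ is the left side of~\eqref{eq:id} minus the right side. We call this number the defect of the table.

\begin{lemma}\label{lem:rho}
Let $I_\cap$ be admissible. For all $X,U,V,W$:
\begin{enumerate}
\item $H(X|U,V)\le\rho(U,V)\le H(X|V)$.
\item $\rho(U,V)\le\rho(W,V)+H(X|U)-\rho(U,W)$. In particular, $\rho(U,V)\le\rho(W,V)$ if $W$ is a function of~$U$.
\item If $T$ is a function of each of $U$, $V$ and $W$, then
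\begin{multline*}
 \rho(U,V)+\rho(U,W)+\rho(V,W)+H(X|T)\\
 \ge H(X|U)+H(X|V)+H(X|W).
\end{multline*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $U,V,W$ as sources and regard $I_\partial$ as a measure on the lattice. Adding one point of mass $H(X|U,V,W)$ gives a measure $\mu$ of total mass~$H(X)$. For a set $A$ of sources, let $R_A$ be the complement of $\{\beta:\beta\preceq\{A\}\}$. Then $\mu(R_A)=H(X|A)$, and $R_A$ shrinks when $A$ grows. Since $\beta\preceq\alpha$ if and only if $\beta\preceq\{A\}$ for all $A\in\alpha$,
\begin{equation*}
 \mu\Big(\bigcup_{A\in\alpha}R_A\Big)=H(X)-I_\cap(X:\alpha).
\end{equation*}
Hence $\rho(U,V)=\mu(R_U\cap R_V)$. Now 1) follows from $R_{\{U,V\}}\subseteq R_U\cap R_V\subseteq R_V$, and the first part of 2) from
\begin{equation*}
 R_U\cap R_V\subseteq(R_W\cap R_V)\cup(R_U\setminus R_W).
\end{equation*}
If $W$ is a function of $U$, then $\rho(U,W)\ge H(X|U)$ by~1), which gives the second part.

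In 3), $U$ is equivalent to $(U,T)$, and likewise for $V$ and~$W$. The axioms therefore give
\begin{equation*}
 I_\cap(X:U;V;W)\ge I_\cap(X:U;V;W;T)=MI(X:T).
\end{equation*}
So $\mu(R_U\cup R_V\cup R_W)\le H(X|T)$. The mass of this union is at least the sum of the three masses minus the masses of the pairwise intersections.
\end{IEEEproof}

By 1), the defect of a table lies between $0$ and $\log a$.

\section{The identity axiom and the corners of a triple}
\label{sec:corners}

All rearrangements of a table have equivalent targets, so they can be studied on one probability space. Let $X$ have a strictly positive distribution $p$ on a set $\cX$ of $N$ points. A \emph{grid} is a bijection $(y,z):\cX\to[a]\times[b]$. It puts the point $x$ into row $y(x)$ and column~$z(x)$. As $(y,z)$ runs through all grids, the distribution of $(y(X),z(X))$ runs through all rearrangements of a table with entries~$p(x)$. We call a grid \emph{exact} if $\rho(y(X),z(X))=0$.

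A point $x$ is the \emph{corner} of a triple $\{x,x',x''\}$ in a grid if one of the other two points lies in the row of $x$ and the other in the column of~$x$.

\begin{lemma}\label{lem:corner}
Let $I_\cap$ be admissible. Every triple of points has an element that is not its corner in any exact grid.
\end{lemma}
\begin{IEEEproof}
Call the points $1,2,3$ and their probabilities $p_1,p_2,p_3$. Let $U_{kl}$ arise from $X$ by merging the values $k$ and~$l$, and let $T$ arise by merging all three.

Suppose that an exact grid has $2$ in the row of $1$ and $3$ in the column of~$1$. Then $y(X)$ is a function of $U_{12}$, and $z(X)$ is a function of~$U_{13}$. Two applications of Lemma~\ref{lem:rho}.2 give $\rho(U_{12},U_{13})=0$. The same holds if $2$ and $3$ are exchanged. So if each of the three points is the corner in some exact grid, then all defects between $U_{12},U_{13},U_{23}$ vanish, and Lemma~\ref{lem:rho}.3 yields $\sum_{k<l}H(X|U_{kl})\le H(X|T)$. However,
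\begin{multline}\label{eq:three}
 \sum_{k<l}H(X|U_{kl})-H(X|T)\\
 =\sum_{k=1}^3p_k\log\frac{(p_k+p_l)(p_k+p_m)}{p_k(p_1+p_2+p_3)}>0,
\end{multline}
where $\{k,l,m\}=\{1,2,3\}$ in the last sum, because each numerator exceeds its denominator by~$p_lp_m$.
\end{IEEEproof}

The probabilities do not appear in the conclusion, and what remains is a combinatorial question. Suppose that one element of every triple in $\cX$ has been declared \emph{banned} for that triple. Call a grid \emph{free} if no triple has its banned element as its corner. Let $f(a,b)$ be the largest fraction of free grids, over all choices of the banned elements.

\begin{thm}\label{thm:main}
Let $I_\cap$ be admissible and $2\le a\le b$. For every strictly positive $a\times b$ table, at most a fraction $f(a,b)$ of the rearrangements satisfy~\eqref{eq:id}. Every measurable set of $a\times b$ tables on which \eqref{eq:id} holds has volume at most $f(a,b)$. Moreover:
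\begin{enumerate}
\item $f(a,b)\le(2/3)^{\lfloor a/2\rfloor\lfloor b/2\rfloor}$.
\item $f(a,b)\le(C/a)^{ab}$ for an absolute constant~$C$.
\item $f(a,b)\le a^{-ab}e^{o(b)}$ for fixed $a$ and $b\to\infty$.
\end{enumerate}
Hence $f(a,b)\le a^{-(1-o(1))ab}$ as $b\to\infty$, uniformly in~$a$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:corner} the banned elements can be chosen so that all exact grids are free. This proves the first claim. The second follows by averaging, since a random rearrangement of a uniformly random table is uniformly distributed. Statements 1)--3) are Lemmas~\ref{lem:small}, \ref{lem:large} and~\ref{lem:fixed} below. Finally, given $\varepsilon>0$, statement~2) yields $f(a,b)\le a^{-(1-\varepsilon)ab}$ whenever $a^\varepsilon\ge C$. For large $b$, statement~3) covers the finitely many remaining values of~$a$.
\end{IEEEproof}

The rearrangements of a uniform table all coincide. So by~1), the identity axiom fails at every uniform table, and the case $a=b=2$ is the theorem of~\cite{RBOJ}.

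Theorem~\ref{thm:main} also holds in the setting of~\cite{MMWG}, provided that $n\ge7$. There, a non-negative and relabeling invariant decomposition is given for a fixed number $n$ of sources, and the redundancy of two sources may depend on the others. Say that \eqref{eq:id} holds at a table if it holds for any two sources with this distribution, whatever the other sources are. In the proof of Lemma~\ref{lem:corner}, take as sources $T$, the six coordinates of the three grids, and constants. Each $U_{kl}$ is equivalent to a set consisting of $T$ and one coordinate. For equivalent sets $A,B$ of sources, $R_A$ and $R_B$ agree up to null sets, since both contain $R_{A\cup B}$, which has the same mass. Thus $R_T$ contains three sets of masses $H(X|U_{kl})$ whose pairwise intersections are null, contrary to~\eqref{eq:three}.

\section{The number of free grids}
\label{sec:count}

In this section the banned elements are fixed, and $\cG$ is the set of free grids. No estimate depends on which elements are banned.

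\subsection{Alphabets of any size}

\begin{lemma}\label{lem:small}
$f(a,b)\le(2/3)^{m}$, where $m=\lfloor a/2\rfloor\lfloor b/2\rfloor$.
\end{lemma}
\begin{IEEEproof}
Choose $m$ disjoint $2\times2$ squares of cells, and three cells in each square. Shifting the points cyclically within these $m$ triples of cells divides the grids into orbits of size~$3^m$. For each triple of cells, one of the three shifts puts the banned element into the corner. So an orbit contains at most $2^m$ free grids.
\end{IEEEproof}

\subsection{Two large alphabets}

We use the container method of Balogh, Morris and Samotij~\cite{BMS} and Saxton and Thomason~\cite{ST}. For a hypergraph, let $\Delta_k$ be the largest number of edges that contain $k$ given vertices. A set of vertices is \emph{independent} if it contains no edge. The following is the $3$-uniform case of the container lemma in~\cite[Section~3]{BMSsurvey}.

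\begin{lemma}[\cite{BMSsurvey}]\label{lem:container}
Let $\cH$ be a $3$-uniform hypergraph on a vertex set $E$ with $e(\cH)>0$ edges. Let $s,r$ be positive integers with
\begin{equation*}
 \Delta_k\le(s/|E|)^{k-1}e(\cH)/r\qquad(k=1,2,3).
\end{equation*}
Then one can assign to each $S\subseteq E$ a set $F(S)\subseteq E$ of size at most $|E|-2^{-12}r$ such that every independent set $I$ satisfies $S\subseteq I\subseteq F(S)$ for some $S$ with $|S|\le2s$.
\end{lemma}

We identify a grid with its graph, an $N$-element subset of $\cX\times[a]\times[b]$. An \emph{obstacle} is a set
\begin{equation*}
 \{(x,i,j),\,(x',i,j'),\,(x'',i',j)\}
\end{equation*}
in which $i\ne i'$, $j\ne j'$, the points $x,x',x''$ are distinct, and $x$ is their banned element. A free grid contains no obstacle. The next lemma says that large sets contain many evenly spread obstacles. The idea is that if three points can occupy the same cell, then the banned one may stay there while the other two step aside.

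\begin{lemma}\label{lem:super}
Let $E\subseteq\cX\times[a]\times[b]$ have size $\ell Nb$ with $\ell\ge28$. Put $d=\lfloor\ell/14\rfloor$ and $D=db$. There is a hypergraph $\cH$ on $E$, all of whose edges are obstacles, with
\begin{equation*}
 e(\cH)\ge\tfrac1{64}|E|(Dd)^2,\qquad \Delta_k\le3(Dd)^{3-k}\quad(k\le3).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Group the elements $(x,i,j)$ of $E$ by the value of $(i,j)$, and cut each group into as many disjoint \emph{cell blocks} of size $D$ as possible. In the same way, group by $(x,i)$ to form \emph{row blocks} of size~$d$, and by $(x,j)$ to form \emph{column blocks} of size~$d$. There are at most $N$, $Na$ and $Nb$ groups, respectively. In each case, therefore, at most $dNb\le|E|/14$ elements are left over.

Consider ordered triples of distinct elements
\begin{equation*}
 v=(x,i,j),\quad v'=(x',i,j),\quad v''=(x'',i,j)
\end{equation*}
of one cell block. With $Q=|E|(D-1)(D-2)$, there are at least $13Q/14$ of them, and in exactly one third $x$ is the banned element of $\{x,x',x''\}$. In at most $2Q/14$ of the triples, $v'$ has no row block or $v''$ has no column block. So at least $Q/6$ triples have $x$ banned and both blocks present. For each of these, choose $u'\ne v'$ in the row block of $v'$ and $u''\ne v''$ in the column block of~$v''$. Then $\{v,u',u''\}$ is an obstacle, and it determines $v,v',v'',u',u''$. Let $\cH$ consist of these obstacles. As $d\ge2$ and $D\ge4$,
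\begin{equation*}
 e(\cH)\ge\tfrac16Q(d-1)^2\ge\tfrac16\cdot\tfrac38\cdot\tfrac14\,|E|(Dd)^2.
\end{equation*}

A given vertex plays each of the roles $v,u',u''$ in at most $(Dd)^2$ edges. For two given vertices, the positions of their cells leave at most two assignments of roles. If one of them is $v$, there are at most $Dd$ choices for the third vertex. If they are $u'$ and $u''$, then $v'$ is determined, and there are at most $D$ choices for~$v$. Hence $\Delta_2\le2Dd$. Finally, $\Delta_3=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:large}
$f(a,b)\le(C/a)^{N}$ for an absolute constant~$C$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi(E)=\sum_Ib^{-|I|}$, where $I$ runs through the subsets of $E$ that contain no obstacle. If $|E|<28Nb$, then $\Phi(E)\le(1+1/b)^{|E|}\le e^{28N}$.

Otherwise take $\ell,d,D,\cH$ from Lemma~\ref{lem:super}, and let
\begin{equation*}
 m=|E|/(Dd)=\ell N/d^2.
\end{equation*}
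Since $d\le\ell\le a$, we have $m\ge1$. Lemma~\ref{lem:container} applies with $s=\lceil m\rceil\le2m$ and $r=\lfloor|E|/192\rfloor\ge|E|/384$. Thus $|F(S)|\le(1-\gamma)|E|$ with $\gamma=2^{-21}$. Splitting $I$ into $S$ and $I\setminus S$ gives
\begin{equation*}
 \Phi(E)\le\max_S\Phi(F(S))\sum_{S\subseteq E,\,|S|\le4m}b^{-|S|}.
\end{equation*}
The last sum is at most
\begin{equation*}
 d^{8m}\Big(1+\frac1{bd^2}\Big)^{|E|}\le e^{m(1+8\log d)}\le e^{C_1N/\sqrt\ell}
\end{equation*}
with an absolute constant $C_1$, because $\ell/28\le d\le\ell$.

Start with $E=\cX\times[a]\times[b]$ and repeatedly replace $E$ by a maximizing set $F(S)$, until $\ell<28$. In each step $\ell$ is multiplied by at most $1-\gamma$. The sum of $\ell^{-1/2}$ over all steps is therefore bounded by a convergent geometric series, and
\begin{equation*}
 |\cG|\,b^{-N}\le\Phi(\cX\times[a]\times[b])\le e^{C_2N}
\end{equation*}
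with an absolute constant~$C_2$. The claim follows from $N!\ge(ab/e)^N$.
\end{IEEEproof}

\subsection{One small alphabet}

Lemma~\ref{lem:large} says nothing when $a\le C$. For fixed $a$ we show instead that, if $\cG$ is large, a few columns of a random free grid reveal the rows of almost all points. Conditioning on a few coordinates to make the others nearly independent is a known device; see~\cite{RT,KS}.

\begin{lemma}\label{lem:fixed}
For fixed $a$ and $b\to\infty$, $f(a,b)\le a^{-N}e^{o(b)}$.
\end{lemma}
\begin{IEEEproof}
By Stirling's formula, $b!^a/N!=a^{-N}e^{O(\log b)}$. So it suffices to prove $|\cG|\le b!^ae^{o(b)}$, and we may assume $|\cG|\ge b!^a$.

Let $(y,z)$ be uniformly distributed on $\cG$, and let $W_1,\dots,W_b\in\cX^a$ be its columns. They are exchangeable, since permuting columns preserves~$\cG$. Hence the numbers
\begin{equation*}
 d_t=a\log N-H(W_{t+1}|W_1,\dots,W_t),\quad0\le t<b,
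\end{equation*}
are non-negative and non-decreasing. Their sum is $N\log N-\log|\cG|\le bK$, where $K=a\log(ea)$. So $d_t\le2K$ for $t\le b/2$. It follows that for some $t<\sqrt b$, with $\Omega=(W_1,\dots,W_t)$,
\begin{equation}\label{eq:pin}
 MI(W_{t+1}:W_{t+2}|\Omega)=d_{t+1}-d_t=O(b^{-1/2}).
\end{equation}

Condition on a value of $\Omega$. Let $\eta$ be the mutual information of $W_{t+1}$ and $W_{t+2}$, and let $\kappa_i$ be the distribution of the $i$th entry of $W_{t+1}$. Fix rows $i\ne i'$. Let $\pi$ be the joint distribution of the entries $i$ and $i'$ of $W_{t+1}$, and let $J$ be their mutual information. The mean of $\eta$ over $\Omega$ is given by~\eqref{eq:pin}. The mean of $J$ is at most $d_t\le2K$, because each entry has entropy at most $\log N$. We want to bound $\kappa_i(B_{ii'})$, where
\begin{equation*}
 B_{ii'}=\{u\in\cX:\kappa_i(u)\le\kappa_{i'}(u)\}.
\end{equation*}

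Say that $(x;u,w)$ is \emph{blocked} if the three points are not distinct or $x$ is their banned element. Let $x,w$ be the entries $i,i'$ of $W_{t+1}$. If $u$ is entry $i$ of $W_{t+2}$, then $(x;u,w)$ is never blocked. If $u$ is entry $i'$ of $W_{t+2}$, then $(w;x,u)$ is never blocked. If an event is null under the joint distribution of the two columns and has probability $q$ under the product of their marginals, then $\eta\ge-\log(1-q)\ge q$ by data processing. Therefore,
\begin{equation}\label{eq:blocked}
\begin{split}
 \sum_{(x;u,w)\text{ blocked}}\pi(x,w)\kappa_i(u)&\le\eta,\\
 \sum_{(w;x,u)\text{ blocked}}\pi(x,w)\kappa_{i'}(u)&\le\eta.
\end{split}
\end{equation}

Put $L=b^{1/4}$, and call $(u,w)$ \emph{heavy} if the ratio $\pi(u,w)/(\kappa_i(u)\kappa_{i'}(w))$ exceeds~$L$. Under $\pi$ the logarithm of this ratio has mean $J$. Its negative part is bounded by the reciprocal ratio and so has mean at most~$1$. Thus the heavy pairs have probability at most $(J+1)/\log L$. Now consider the distribution
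\begin{equation*}
 \lambda(x,u,w)=\pi(x,w)\pi(u,w)/\kappa_{i'}(w),
\end{equation*}
under which both $(x,w)$ and $(u,w)$ have distribution~$\pi$. If neither pair is heavy and $u\in B_{ii'}$, then $\lambda(x,u,w)/L$ is bounded by each of
\begin{equation*}
 \pi(x,w)\kappa_i(u),\quad\pi(u,w)\kappa_i(x),\quad\pi(x,w)\kappa_{i'}(u).
\end{equation*}
At least one of $(x;u,w)$, $(u;x,w)$ and $(w;x,u)$ is blocked. Using the three bounds in these three cases, \eqref{eq:blocked} gives
\begin{equation*}
 \kappa_i(B_{ii'})=\lambda(u\in B_{ii'})\le\frac{2(J+1)}{\log L}+3L\eta.
\end{equation*}
The mean of the right side over $\Omega$ is $O(1/\log b)$.

Given $\Omega$, we know the rows of the points in the first $t$ columns. For any other point $u$, guess a row $i$ that maximizes $\kappa_i(u)$. The $i$th entry of each later column has distribution $\kappa_i$, and its row is guessed wrongly only if it lies in some $B_{ii'}$. So the expected fraction of wrong guesses tends to zero. Fano's inequality and concavity give $H(y|\Omega)\le\sum_xH(y(x)|\Omega)=o(b)$. Hence
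\begin{align*}
 \log|\cG|&\le H(\Omega)+H(y|\Omega)+H(z|y)\\
 &\le a\sqrt b\log N+o(b)+a\log b!,
\end{align*}
as required.
\end{IEEEproof}

\section{A decomposition that attains the exponent}
\label{sec:construction}

Can the identity axiom hold on a set of positive volume at all? For a function $T$ of the target, consider
\begin{multline}\label{eq:construction}
 I_\cap(X:A_1;\dots;A_k)=\min_iMI(T:A_i)\\+\min_iMI(X:A_i|T).
\end{multline}
This applies the minimum mutual information~\cite{Barrett} to both terms of the chain rule. A non-negative decomposition that follows a chain rule along the components of the target appears in~\cite{MMWG}; it is not invariant under relabeling. We obtain invariance by reading $T$ off the probabilities of the target.

\begin{thm}\label{thm:lower}
There is an admissible $I_\cap$, locally positive for every number of sources, such that for all $2\le a\le b$:
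\begin{enumerate}
\item Equation \eqref{eq:id} holds on a set of $a\times b$ tables of volume at least $a^{-ab}$, and of volume $2/3$ if $a=b=2$.
\item Equation \eqref{eq:id} holds at the product table $(u_iv_j)$ for Lebesgue almost all distributions $u$ on $[a]$ and $v$ on~$[b]$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
If the positive probabilities of $X$ are not all distinct, let $T$ be constant. Otherwise, list them in decreasing order. Each outcome is identified by its position in this list, and $T$ will be a partition of the positions that depends only on the list. Then \eqref{eq:construction} is invariant under relabeling. The Williams--Beer axioms follow from the chain rule and the monotonicity of mutual information.

Local positivity holds for the same reason as in~\cite{WB}. Each term of~\eqref{eq:construction} has the form $\min_{A\in\alpha}\phi(A)$, with $\phi$ increasing and $\phi(\emptyset)=0$. For $0\le s<\max\phi$, let $\beta_s$ be the antichain of minimal sets with $\phi>s$. Then $\beta_s\preceq\alpha$ if and only if $s<\min_{A\in\alpha}\phi(A)$. So the term contributes to $I_\partial(X:\beta)$ the length of $\{s:\beta_s=\beta\}$, which is non-negative.

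If $X=(Y,Z)$ and $T$ is equivalent to $Y$ or to $Z$, then the two terms of $I_\cap(X:Y;Z)$ are $MI(Y:Z)$ and~$0$, so that \eqref{eq:id} holds. It remains to choose~$T$.

For each $N$, choose disjoint measurable sets $L_a$ of lists of length $N$, of relative volume $1/a!$, one for each factorization $N=ab$ with $2\le a\le b$. This is possible since $\sum_{a\ge2}1/a!<1$. For $N=4$, let $L_2$ consist of all lists instead. On $L_a$, let $T$ have $a$ classes of $b$ consecutive positions, and elsewhere let $T$ be constant. For a list in $L_a$, the fraction of grids whose rows are the classes of $T$ is
\begin{equation*}
 a!\,b!^a/N!\ge a!\,a^{-N}.
\end{equation*}
For $N=4$, the classes are the rows or the columns in $16$ of the $24$ grids. This proves~1).

We now change $T$ on the null set of lists that can be arranged into a product table of some size. For each such list we fix one such arrangement and let the classes of $T$ be its rows. This does not affect~1).

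For almost all $u,v$, the entries of $P=(u_iv_j)$ are distinct, and a relation $P(c_1)P(c_4)=P(c_2)P(c_3)$ between four distinct cells holds only if it holds identically in $u$ and~$v$. This means that $c_1,c_4$ and $c_2,c_3$ are the two diagonals of a rectangle. Take any arrangement of the same entries into a product table. Each of its rectangles satisfies such a relation, and so is a rectangle of $P$ with the same diagonals. Any two entries form a side or a diagonal of some rectangle. Hence two entries share a line (a row or a column) in the new arrangement if and only if they do in~$P$. The lines are the maximal sets of entries that pairwise share a line, so both arrangements have the same lines. Since every row meets every column, a partition into lines consists of all rows or of all columns of~$P$. Thus $T$ is equivalent to $Y$ or to~$Z$, which proves~2).
\end{IEEEproof}

\section{The approximate identity axiom}
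\label{sec:approx}

Could the defect be positive at most tables, but negligibly small? Lemma~\ref{lem:corner} concerns only three outcomes and does not exclude this. A different argument does.

\begin{thm}\label{thm:approx}
For all $\delta,\theta\in(0,1)$ there are $\varepsilon>0$ and $a_0$ with the following property. Let $I_\cap$ be admissible and $a_0\le a\le b$. Let $P$ be a table with entropy at least $\log N-\varepsilon\log a$, in which every set of at least $\delta N$ cells has probability at least~$\theta$. Then at most a fraction $a^{-(1-3\delta)N}$ of the rearrangements of $P$ have defect at most $\varepsilon\log a$.
\end{thm}
\begin{IEEEproof}
Put $\varepsilon=\theta\delta/21$, let $a$ be large, and let $\cG$ now be the set of grids with defect at most $\varepsilon\log a$. If the claim fails, then $|\cG|\ge(ba^{2\delta})^N$, because $N!\ge(N/e)^N$.

For $M\subseteq\cX$, let $\cG_M$ be the set of restrictions of these grids to~$M$. Choose $M$ to maximize $|\cG_M|(ba^\delta)^{-|M|}$. The maximum is at least $a^{\delta N}$ and at most $a^{|M|}$. So $|M|\ge\delta N$, and $m:=p(M)\ge\theta$. By maximality, $b|\cG_{M\setminus\{x\}}|\le a^{-\delta}|\cG_M|$ for all $x\in M$. Let $(y,z)$ be uniformly distributed on~$\cG_M$. Given all its values except $y(x)$, the value $y(x)$ is uniform on a set of some size~$s$, and
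\begin{equation}\label{eq:spread}
 \E[1/s]\le b|\cG_{M\setminus\{x\}}|/|\cG_M|\le a^{-\delta}.
\end{equation}
As $a\le b$, the same bound holds for $z(x)$.

We use this freedom to resample the rows and the columns so that they become strongly dependent. Let $r=\lfloor a^{\delta/2}\rfloor$, and let $g:[a]\to[r]$ and $h:[b]\to[r]$ be uniformly random maps, independent of each other and of $(y,z)$. For a distribution $\alpha$ on $[a]$, let $\tau_g(\alpha)$ be the total variation distance between its image under $g$ and the uniform distribution. If $\alpha$ is uniform on $s$ values, each probability of the image has mean $1/r$ and variance at most $1/(rs)$. So $\E\tau_g(\alpha)\le\frac12\sqrt{r/s}$, as in the leftover hash lemma~\cite{ILL}. Order $M$, and let $\alpha_x$ be the conditional distribution of $y(x)$ given $z$ and the earlier values of~$y$. By the convexity of $\tau_g$, Jensen's inequality and~\eqref{eq:spread},
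\begin{equation*}
 \E\tau_g(\alpha_x)\le\tfrac12a^{-\delta/4}.
\end{equation*}
The same holds for $h$ and the conditional distribution $\beta_x$ of $z(x)$ given $y$ and the earlier values of~$z$.

Given $y,z,g,h$, construct maps $y',z'$ point by point. Draw $y'(x)$ from $\alpha_x$, evaluated at $z$ and the earlier values of~$y'$. Draw $z'(x)$ from $\beta_x$, evaluated at $y$ and the earlier values of~$z'$. Couple the two draws so that $g(y'(x))=h(z'(x))$ is as likely as possible. Each of $(y',z)$ and $(y,z')$ is then uniform on $\cG_M$ and independent of $(g,h)$. Consequently, the cell $(y'(x),z'(x))$ lies outside
\begin{equation*}
 \Gamma=\{(i,j):g(i)=h(j)\}
\end{equation*}
with probability at most $a^{-\delta/4}\le1/4$. Also $\E|\Gamma|=N/r$. By Markov's inequality we can fix an outcome in which $(y,z)$, $(y',z)$ and $(y,z')$ belong to $\cG_M$, $|\Gamma|\le3N/r$, and $(y',z')$ maps at least half of the mass of $M$ into~$\Gamma$. Distinguishing whether or not the cell lies in $\Gamma$, we obtain
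\begin{equation}\label{eq:dependent}
 H(y'(X),z'(X)|X\in M)\le\log N-\tfrac12\log\tfrac r{12}.
\end{equation}

Define $U,V,U',V',T$ as follows. If $X\notin M$, all five equal~$X$. If $X\in M$, they equal $y(X)$, $z(X)$, $y'(X)$, $z'(X)$ and a constant, respectively, where these values are regarded as different from the elements of~$\cX$. The coordinates of a grid that extends $(y,z)$ are functions of $U$ and of $V$, respectively, and similarly for the other two pairs. By Lemma~\ref{lem:rho}.2, each of $\rho(U,V)$, $\rho(U',V)$ and $\rho(U,V')$ is therefore at most $\varepsilon\log a$. Put $\Lambda=m\log N-H(X|T)$. Since $H(T)\le\log2+(1-m)\log N$, the entropy assumption gives $\Lambda\le\varepsilon\log a+\log2$.

By Lemma~\ref{lem:rho}.2, and then Lemma~\ref{lem:rho}.3 for $U,U',V$,
\begin{align*}
 \rho(U',V')&\le\rho(U,V')+H(X|U')-\rho(U,U')\\
 &\le3\varepsilon\log a+H(X|T)-H(X|U)-H(X|V)\\
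 &=3\varepsilon\log a+H(U|T)+H(V|T)-H(X|T)\\
 &\le3\varepsilon\log a+\Lambda.
\end{align*}
On the other hand, Lemma~\ref{lem:rho}.1 and \eqref{eq:dependent} give
\begin{equation*}
 \rho(U',V')\ge H(X|T)-H(U',V'|T)\ge\tfrac m2\log\tfrac r{12}-\Lambda.
\end{equation*}
Together, $\frac\theta2\log\frac r{12}\le5\varepsilon\log a+2\log2$. The left side is $\frac14\theta\delta\log a-O(1)$, while $5\varepsilon<\frac14\theta\delta$. This is impossible for large~$a$.
\end{IEEEproof}

The exponent is again optimal. For a table with distinct entries, \eqref{eq:construction} with $a$ classes of size $b$ gives defect zero on a fraction of at least $a^{-N}$ of the rearrangements.

A uniformly random table satisfies the assumptions of Theorem~\ref{thm:approx}, with $\theta=\delta^2/16$, with probability tending to one as $a\to\infty$. Indeed, the non-negative quantity $\log N-H(P)$ is at most $\log(N\sum_cP(c)^2)$, which has mean at most $\log2$ because $\E\sum_cP(c)^2=2/(N+1)$. Moreover, the entries are independent standard exponential variables divided by their sum. With probability tending to one, this sum is at most $2N$, and at most $\delta N/2$ of the variables are below~$\delta/4$. Taking $\delta=1/4$, we find an absolute constant $\varepsilon>0$ such that every measurable set of tables with defect at most $\varepsilon\log a$ has volume $o(1)$ as $a\to\infty$. So the typical defect is within a constant factor of the upper bound~$\log a$.

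\section{Conclusions}
\label{sec:conclusions}

The conflict between the identity axiom and local positivity does not depend on the symmetry of the XOR example. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the largest volume on which an admissible measure can satisfy the axiom is $2/3$ for two bits and $a^{-(1+o(1))ab}$ as $b\to\infty$. In particular, the measures of~\cite{HSP,BROJA} cannot be made extendable to an admissible one by changing them on a small set of distributions. For large alphabets they would have to be changed at nearly all tables, and by Theorem~\ref{thm:approx} typically by an amount of order~$\log a$.

The independent identity property behaves differently. Although it is also incompatible with local positivity~\cite{MMWG}, it can be kept at almost every product table. The decomposition that achieves this is not continuous, and we propose it only as an extremal example.

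Two questions remain. For fixed $a$, the $N$th root of the optimal volume tends to $1/a$. For growing $a$ we know only that it lies between $1/a$ and $C/a$, and we conjecture that it is $(1+o(1))/a$. Secondly, Theorem~\ref{thm:approx} needs both alphabets to be large, and we do not know how small the typical defect can be when $Y$ is binary.

\begin{thebibliography}{99}
\bibitem{RBOJ} J.~Rauh, N.~Bertschinger, E.~Olbrich, and J.~Jost, ``Reconsidering unique information: Towards a multivariate information decomposition,'' in \emph{Proc. IEEE ISIT}, 2014, pp. 2232--2236.
\bibitem{HSP} M.~Harder, C.~Salge, and D.~Polani, ``Bivariate measure of redundant information,'' \emph{Phys. Rev. E}, vol.~87, 012130, 2013.
\bibitem{BROJA} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, pp. 2161--2183, 2014.
\bibitem{WB} P.~L. Williams and R.~D. Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515, 2010.
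\bibitem{MMWG} P.~H. Matthias, A.~Makkeh, M.~Wibral, and A.~J. Gutknecht, ``Novel inconsistency results for partial information decomposition,'' arXiv:2512.16662, 2025.
\bibitem{Ince} R.~A.~A. Ince, ``Measuring multivariate redundant information with pointwise common change in surprisal,'' \emph{Entropy}, vol.~19, 318, 2017.
\bibitem{Rauh} J.~Rauh, ``Secret sharing and shared information,'' \emph{Entropy}, vol.~19, 601, 2017.
\bibitem{Kolchinsky} A.~Kolchinsky, ``A novel approach to the partial information decomposition,'' \emph{Entropy}, vol.~24, 403, 2022.
\bibitem{LCR} A.~Lyu, A.~Clark, and N.~Raviv, ``Structural impossibility of antichain-lattice partial information decomposition,'' arXiv:2604.03869, 2026.
\bibitem{Liardi} A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri, and P.~A.~M. Mediano, ``The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures,'' arXiv:2603.06678, 2026.
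\bibitem{VRM} N.~Van Santen, Y.~Rosseel, and D.~Marinazzo, ``Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial information decomposition,'' arXiv:2611.08131, 2026.
\bibitem{BMS} J.~Balogh, R.~Morris, and W.~Samotij, ``Independent sets in hypergraphs,'' \emph{J. Amer. Math. Soc.}, vol.~28, pp. 669--709, 2015.
\bibitem{ST} D.~Saxton and A.~Thomason, ``Hypergraph containers,'' \emph{Invent. Math.}, vol.~201, pp. 925--992, 2015.
\bibitem{BMSsurvey} J.~Balogh, R.~Morris, and W.~Samotij, ``The method of hypergraph containers,'' in \emph{Proc. ICM}, 2018; arXiv:1801.04584.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{KS} G.~Kozma and W.~Samotij, ``Lower tails via relative entropy,'' \emph{Ann. Probab.}, vol.~51, 2023.
\bibitem{Barrett} A.~B. Barrett, ``Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems,'' \emph{Phys. Rev. E}, vol.~91, 052802, 2015.
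\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. STOC}, 1989.
\end{thebibliography}

\end{document}
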